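# Learning cover automata on arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cover automaton has to be correct only on a prescribed set $D$ of input sequences, its *domain*. Ipate showed that minimal cover automata can be learned from queries in polynomial time when $D$ consists of all sequences up to a given length. For unrestricted domains, even minimization is NP-hard. This paper shows that the difficulty is governed by the *width* $d$ of the domain, the largest number of pairwise incomparable residuals of $D$. If $d=1$, a minimal cover automaton can be learned exactly in polynomial time, even when $D$ is unknown and not regular. For any finite $d$, an automaton at most $d$ times larger than a minimal one can be learned in polynomial time in the PAC model with membership queries, and exactly if $D$ is regular. Conversely, for every fixed domain that leaves two input symbols unconstrained, approximating the minimum within any factor smaller than $d$ is NP-hard. If such a domain is decidable in polynomial time and $\mathrm{RP}\neq\mathrm{NP}$, the best ratio that an efficient PAC learner can achieve is therefore exactly its width.

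**Keywords:** Learning from queries; Cover automata; Separating automata; Ferrers languages; Hardness of approximation

## 1. Introduction

A finite state model of a system seldom needs to describe the response to every input sequence. Tests have limited length or cost, and the environment obeys a protocol. A model that is free to err on the remaining sequences can be far smaller than an exact one, and it may exist even when the system has no exact finite model.

Angluin's $L^*$ algorithm [1] learns the minimal deterministic finite automaton (DFA) of a regular language in polynomial time, but it makes no use of this freedom. Câmpeanu et al. [2] studied *cover automata*, which must be correct on the sequences of length at most $l$. Ipate [3] gave an algorithm, $L^l$, that learns a minimal cover automaton in time polynomial in its own size and in the length of the counterexamples.

When the length bound is replaced by an arbitrary set $D$ of relevant sequences, one obtains the problem of finding a minimal *separating* automaton. This is NP-hard [4–6] and hard to approximate [7,8]. Learning algorithms for it [9–12] rely on combinatorial search or constraint solvers, and the query bound proved for the recent algorithm of Laumen et al. [12] is exponential. A few other tractable cases are known: minimization when only long sequences matter [13] and, over infinite words, minimization and learning of weak automata when the don't care set has a trivial right congruence [14]. In the hardness results, the domain is part of the instance. They do not say which domains are hard, or what makes a length bound easy.

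We answer these questions in terms of the *width* $d$ of $D$, the size of a largest antichain among the residuals of $D$ under inclusion. The domains of width 1 are the *Ferrers languages* of Kabil and Pouzet [15]. They include those of Angluin and Ipate, as well as non-regular domains defined by cost and resource constraints. Let $n$ be the size of a minimal cover automaton. We prove three results.

- If $d=1$, a minimal cover automaton can be learned exactly, in time polynomial in $n$ and the length of the counterexamples. The learner is given no description of $D$ (Theorem 5.1).
- If $d$ is finite, an automaton with at most $dn$ states can be learned in polynomial time in the PAC model with membership queries. For regular $D$ it can be learned exactly (Theorem 6.1).
- For **every** fixed $D$ that leaves two input symbols unconstrained, and every $1\leqslant r<d$, it is NP-hard to approximate $n$ within a factor $r$ (Theorem 7.1).

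The last result is the main one. Together they determine the optimal ratio for each such domain that is decidable in polynomial time (Theorem 7.2). In particular, among these domains, Ipate's theorem extends to the Ferrers languages and, unless $\mathrm P=\mathrm{NP}$, to no others. For example, suppose that a system has four inputs and the only constraint is that *lock* and *unlock* alternate. Then a factor of 2 is attainable, and every smaller factor is NP-hard. To our knowledge, no classification of this kind was known, even for exact minimization on regular domains.

Several ingredients come from earlier work. Representing a state by a sequence with as many relevant continuations as possible is the idea behind [2,3,13]; a related use of order yields regular separators in [16]. Our first algorithm scans counterexamples in the manner of Rivest and Schapire [17] and keeps candidate targets for transitions, as in [12]. The lower bound starts from Håstad's theorem on linear equations [18]. Its encoding of equations is inspired by the graphs of Cai, Fürer and Immerman [19] and by their use for approximate isomorphism in [20].

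Sections 2 and 3 introduce domains and learning models. Section 4 presents the algorithm for width 1, which is analyzed in Section 5. Section 6 treats finite width, Section 7 proves the matching lower bound, and Section 8 concludes.

## 2. Preliminaries

We follow the notation of [3]. The set of finite sequences over a finite alphabet $A$ is $A^*$, the empty sequence is $\epsilon$, and $A[l]$ is the set of sequences of length at most $l$. The number of elements of a set $X$ is $card(X)$. A DFA $M=(A,Q,q_0,F,h)$ has a total next-state function $h$ and accepts the language $L_M$.

### 2.1. Cover automata on a domain

**Definition 2.1.** Let $U\subseteq D\subseteq A^*$. A *deterministic finite cover automaton* (DFCA) of $U$ w.r.t. the *domain* $D$ is a DFA $M$ with $L_M\cap D=U$. It is *minimal* if no DFCA of $U$ w.r.t. $D$ has fewer states.

We always assume that a DFCA exists, and $n$ denotes the number of states of a minimal one. Neither $U$ nor $D$ has to be regular.

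Put $T(s)=1$ for $s\in U$, $T(s)=0$ for $s\in D\setminus U$, and $T(s)=-1$ for $s\notin D$. A sequence $x$ *separates* $s$ from $t$ if $\{T(sx),T(tx)\}=\{0,1\}$. Separated sequences reach different states in every DFCA, so a set of pairwise separated sequences has at most $n$ elements.

### 2.2. The width of a domain

**Definition 2.2.** The *residual* of $D$ by $s\in A^*$ is $D_s=\{x\mid sx\in D\}$. The *width* of $D$, written $width(D)$, is the supremum of the sizes of finite families of residuals none of which contains another. A domain of width 1 is a *Ferrers domain*.

**Example 2.1.** Take a totally ordered set of resource levels, on which each input symbol acts by a non-decreasing map. Let $D$ consist of the sequences that lead from a given level into a given upward closed set. Then $D_s$ grows with the level reached by $s$, so $D$ is a Ferrers domain. Instances are:

- $A^*$, $A[l]$ and $A^*\setminus A[l]$;
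- the sequences of total cost at most $l$, for arbitrary real costs of the symbols, possibly negative;
- the sequences that never pop an empty stack.

**Example 2.2.** The sequences of *put* and *get* operations that neither overflow nor underflow a buffer of capacity $d-1$ form a domain of width $d$. Indeed, the $d$ filling levels give incomparable residuals, and the only other residual is empty. The case $d=2$ is the alternation of *lock* and *unlock*. The sequences with equally many *put* and *get* operations form a domain of infinite width.

**Definition 2.3.** A symbol $a$ is *neutral* for $D$ if, for all $s,t\in A^*$, $sat\in D$ if and only if $st\in D$.

Any domain can be given new neutral symbols, by allowing them to be inserted anywhere. This does not change the inclusion order of the residuals, so it preserves the width.

## 3. Learning from queries on a domain

A *membership query* for $s$ returns $T(s)$. A *language query* for a DFA $M$ succeeds if $M$ is a DFCA of $U$ w.r.t. $D$. Otherwise it returns an arbitrary *counterexample*, a sequence of $D$ that $M$ classifies wrongly. These are the queries of [11,12] and, for $D=A[l]$, those of [3].

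**Definition 3.1.** An *exact learner of ratio $r$* for $D$ is a deterministic algorithm that, for every $U$, uses these queries, ends with a successful language query, and submits only automata with at most $rn$ states. It is *polynomial* if, at every moment, the time it has used is bounded by a polynomial in $n$ and the length $m$ of the longest counterexample received so far.

The size bound applies to all submitted automata, so that a learner cannot gain time by using huge automata to provoke long counterexamples. Both $L^*$ and $L^l$ are polynomial exact learners of ratio 1.

**Definition 3.2.** A *PAC learner of ratio $r$* for $D$ receives $\alpha,\delta\in(0,1)$. It may ask membership queries and draw examples from an unknown distribution on $D\cap A[m]$. With probability at least $1-\delta$, it returns a DFA that has at most $rn$ states and misclassifies a random example with probability at most $\alpha$. It is *polynomial* if its running time is polynomial in $n$, $m$, $1/\alpha$ and $1/\delta$.

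The $L^l$ algorithm represents states by short sequences, because these have the largest residuals in $A[l]$. Two difficulties arise on a general Ferrers domain. The learner cannot tell by inspection which of two sequences has the larger residual. Moreover, a state may have no best representative: one more push always permits one more pop. The next algorithm therefore improves a representative only when a counterexample calls for it, and does so without losing any of the evidence already collected.

## 4. The $L^F$ algorithm for Ferrers domains

In this section and the next, $D$ is a Ferrers domain. The learner knows only $A$.

### 4.1. The observation table

The algorithm keeps a list $S=(s_1,\dots,s_k)$ of *representatives* and a finite set $W$ of sequences, with $\epsilon\in W$. The table consists of the values $T(s_iw)$, $w\in W$. No closure under prefixes or suffixes is required.

An *arrow* is either the initial arrow $\iota$ or a pair $(i,a)$ with $1\leqslant i\leqslant k$ and $a\in A$. We put $seq(\iota)=\epsilon$ and $seq(i,a)=s_ia$. The algorithm also keeps a set $R$ of *rejected* pairs $(\pi,j)$, each recording that the arrow $\pi$ must not point to state $j$.

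**Definition 4.1.** The triple $(S,W,R)$ is *sound* if the following hold.

1. For $i\neq j$, some element of $W$ separates $s_i$ from $s_j$.
2. For every $(\pi,j)\in R$, there is $x\in W$ that separates $seq(\pi)$ from $s_j$ and, if $\pi=(i,a)$, also satisfies $ax\in W$.
3. For every arrow $\pi$, there is $j\leqslant k$ with $(\pi,j)\notin R$.

### 4.2. Definition of the automaton

**Definition 4.2.** For a sound triple, let $target(\pi)$ be the least $j$ with $(\pi,j)\notin R$. The DFA $M(S,R)$ has states $1,\dots,k$, initial state $target(\iota)$, next-state function $h(i,a)=target(i,a)$, and final states $\{i\mid T(s_i)=1\}$.

### 4.3. The algorithm

```
Set k = 1, s_1 = ε, W = {ε}, R = ∅.
While the language query for M(S,R) returns a counterexample c do
    Set π = ι, v = c, y = T(c).
    Loop
        Set t = seq(π), j = target(π).
        If T(s_j v) ≠ y then
            If some x ∈ W ∪ {v} separates t from s_j then
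                /* Rejection */
                Add (π,j) to R and x to W.
                If π = (i,a) then add ax to W.
                If (π,j') ∈ R for all j' ≤ k then set s_{k+1} = t, k = k+1.
                Exit the loop.
            Else
                /* Replacement */
                Set s_j = t.
        If v = ε then exit the loop.
        Write v = av' with a ∈ A; set π = (j,a), v = v'.
Return M(S,R).
```

**Example 4.1.** Let $A=\{a,b\}$, where $a$ pushes and $b$ pops. Let $D$ consist of the sequences that never pop an empty stack, and let $U$ consist of those members of $D$ that end in $b$. Neither language is regular.

*Step 1:* The first automaton rejects everything. Suppose the counterexample is $ab$. At $\pi=(1,a)$ and $v=b$ we have $T(s_1v)=-1$, and $s_1$ is replaced by $a$. The pair $((1,b),1)$ is then rejected and $s_2=ab$ is added.

*Step 2:* In the new automaton, $b$ leads from state 2 to state 1. Suppose the counterexample is $aabb$. The algorithm replaces $s_1$ by $aa$ and $s_2$ by $aab$, and rejects $((2,b),1)$.

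*Step 3:* The automaton now has two states and accepts $A^*b$. The language query succeeds.

## 5. Correctness, termination and complexity of $L^F$

We first show that a replacement loses no information. This is the only place where the Ferrers property is used.

**Lemma 5.1.** *At the start of every pass through the inner loop, $T(seq(\pi)v)=y$. A replacement preserves every entry $T(s_jw)$, $w\in W$, that lies in $\{0,1\}$.*

**Proof.** The first statement holds on entry. In a pass without rejection, $T(s_jv)=y$ holds after the outer conditional, either because it held already or because $s_j$ has become $t$. This is the statement for the next pass.

Suppose a replacement takes place. Then $T(tv)=y\in\{0,1\}$, $T(s_jv)\neq y$, and $v$ does not separate $t$ from $s_j$. Hence $T(s_jv)=-1$, that is, $v\in D_t\setminus D_{s_j}$. The residuals form a chain, so $D_{s_j}\subseteq D_t$. If $w\in W$ and $T(s_jw)\in\{0,1\}$, it follows that $T(tw)\in\{0,1\}$. The two values are equal because $w$ does not separate $t$ from $s_j$. □

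**Lemma 5.2.** *The triple $(S,W,R)$ is sound after every pass. In particular, $k\leqslant n$.*

**Proof.** The initial triple is sound. Conditions 1 and 2 are witnessed by table entries in $\{0,1\}$ and, for the arrow $\iota$, by values $T(x)$ that do not involve representatives. For an arrow $(i,a)$, the value $T(s_iax)$ is a table entry because $ax\in W$. By Lemma 5.1, a replacement preserves all these witnesses. It does not affect condition 3.

A rejection adds the witness required by condition 2. If $\pi$ still has a pair outside $R$, the triple is sound. Otherwise, by condition 2, elements of $W$ separate $t$ from each of $s_1,\dots,s_k$, so appending $t$ preserves condition 1. No pair with second component $k+1$ has been rejected, so condition 3 holds as well.

Finally, condition 1 gives $k\leqslant n$. □

**Lemma 5.3.** *At most $n(n\cdot card(A)+2)$ language queries fail.*

**Proof.** There are at most $n\cdot card(A)+1$ arrows, and each rejection adds a new pair to $R$. Thus at most $n(n\cdot card(A)+1)$ counterexamples lead to a rejection.

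Consider a counterexample $c$ that does not. No target changes while it is processed, so the last value of $j$ is the state reached by $c$ in the submitted automaton. That automaton misclassified $c$, so $T(s_j)\neq y$ held at the time of the query. On exit, $v=\epsilon$ and $T(s_j)=y$. Since $\epsilon\in W$, Lemma 5.1 shows that $T(s_j)$ has changed from $-1$ to a value that it will keep. This happens at most once for each $j$. □

**Theorem 5.1.** *For every Ferrers domain $D$, the $L^F$ algorithm returns a minimal DFCA of $U$ w.r.t. $D$. It is an exact learner of ratio 1, and its running time is bounded by a polynomial in $n$, $m$ and $card(A)$ that does not depend on $D$.*

**Proof.** By Lemmas 5.2 and 5.3, all submitted automata have at most $n$ states and the algorithm reaches a successful query. Each counterexample causes at most $m+1$ passes. A pass asks $O(card(W))$ membership queries, and $card(W)\leqslant 1+2\,card(R)$. The maximum length of a representative grows by at most one per pass. The sequences in $W$ have length at most $m+card(R)$. □

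The final representatives are $n$ pairwise separated sequences, so the algorithm also supplies a certificate of minimality.

## 6. Domains of finite width

Let $D$ now have finite width $d$. Two sequences may be incomparable without being separated, and in that case we keep both.

### 6.1. Ordering the rows

**Definition 6.1.** For a finite set $W$, write $s\preceq_W t$ if $T(sw)\in\{-1,T(tw)\}$ for every $w\in W$.

This relation is reflexive and transitive. It depends only on the *rows* $(T(sw))_{w\in W}$ and $(T(tw))_{w\in W}$.

**Lemma 6.1.** *A set of pairwise $\preceq_W$-incomparable sequences has at most $dn$ elements.*

**Proof.** Among $dn+1$ sequences, some $d+1$ reach the same state of a minimal DFCA. Two of these, $s$ and $t$, satisfy $D_s\subseteq D_t$. Then $T(sx)=T(tx)$ for all $x\in D_s$, so $s\preceq_W t$. □

**Lemma 6.2.** *Let $W$ be suffix-closed. Let $M=(A,S,q_0,F,h)$ be a DFA with $S\subseteq A^*$ and $F=S\cap U$, such that*

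$$\epsilon\preceq_W q_0\qquad\text{and}\qquad sa\preceq_W h(s,a)\quad(s\in S,\ a\in A).\tag{1}$$

*Then $M$ classifies every sequence of $W\cap D$ correctly.*

**Proof.** We show by induction on the length of $w\in W$ that, if $s\in S$ and $sw\in D$, then $T(h(s,w))=T(sw)$. This is clear for $w=\epsilon$. If $w=aw'$, then $w'\in W$, so (1) gives $T(h(s,a)w')=T(saw')$, and the induction hypothesis applies to $h(s,a)$ and $w'$. Finally, $T(q_0w)=T(w)$ for $w\in W\cap D$, again by (1). □

### 6.2. Construction of the automaton

For a finite, non-empty, suffix-closed set $W$, the following procedure constructs a DFA $M(W)$ using membership queries.

```
Set S = {ε}.
While there is t ∈ SA such that no s ∈ S satisfies t ⪯_W s do
    Remove from S every s with s ⪯_W t, and add t to S.
Choose q_0 and h satisfying (1), and set F = S ∩ U.
```

**Lemma 6.3.** *The procedure stops after at most $dn(card(W)+1)$ iterations. The DFA $M(W)$ has at most $dn$ states and is correct on $W\cap D$.*

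**Proof.** The elements of $S$ remain pairwise incomparable, so $card(S)\leqslant dn$. By transitivity, every sequence that has ever been in $S$ lies below a current element. In particular, $q_0$ can be chosen. It also follows that each added sequence has a row different from those of all earlier elements.

Two different rows with the same number of entries $-1$ are incomparable. By Lemma 6.1, there are at most $dn$ rows for each of the $card(W)+1$ possible numbers. This bounds the number of iterations. On termination $h$ can be chosen, and Lemma 6.2 applies. □

The maximum length of the sequences in $S$ grows by at most one per iteration, so the procedure takes polynomial time.

**Theorem 6.1.** *Let $D$ have finite width $d$.*

1. *$D$ has a polynomial PAC learner of ratio $d$.*
2. *$D$ has an exact learner of ratio $d$ that makes at most $(nN_m)^2$ unsuccessful language queries, where $N_m$ is the number of distinct sets $D_s\cap A[m]$. It is polynomial whenever $N_m$ is polynomially bounded in $m$, in particular when $D$ is regular.*

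*Neither learner needs to know $D$, $d$ or $n$.*

**Proof.** For part 1 we use Occam's razor [21]. The DFAs with at most $i$ states accept at most $C_i=2^i\,i^{\,i\cdot card(A)+1}$ languages. At stage $i=1,2,\dots$, draw $\lceil\alpha^{-1}\ln(2^iC_i/\delta)\rceil$ examples and let $W$ be the set of their suffixes. Return $M(W)$ if it has at most $i$ states.

By Lemma 6.3, this happens by stage $dn$, and the result is correct on the examples of its stage. The probability that some DFA with at most $i$ states and error greater than $\alpha$ is correct on all examples of stage $i$ is at most $\delta2^{-i}$. Summing over $i$ proves part 1.

For part 2, repeatedly submit $M(W)$, where $W$ consists of $\epsilon$ and all suffixes of the counterexamples received. Identify $s$ and $t$ if $T(sx)=T(tx)$ for all $x\in A[m]$. The class of $s$ is determined by $D_s\cap A[m]$ and the state reached by $s$ in a minimal DFCA, so there are at most $nN_m$ classes.

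As $W\subseteq A[m]$, the relation $\preceq_W$ is a relation on these classes, and it can only shrink as $W$ grows. Each counterexample makes it shrink strictly. Otherwise the submitted automaton would satisfy (1) for the enlarged $W$, and by Lemma 6.2 it would be correct on the counterexample. Thus at most $(nN_m)^2$ queries fail. □

## 7. Optimality of the ratio

In this section $D$ is any fixed domain with two neutral symbols $a$ and $b$. We fix an integer $d$ with $2\leqslant d\leqslant width(D)$ and a real number $r$ with $1\leqslant r<d$.

From a system of linear equations we construct an automaton with $d$ parts, each entered through a different residual of $D$. Its states carry vectors with $d$ coordinates, and in part $i$ the domain hides coordinate $i$. An assignment that satisfies almost all equations tells us how to fill in the hidden coordinates so that the parts almost coincide. Conversely, any appreciable overlap between two parts will yield an assignment that satisfies many equations.

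We use the following result of Håstad [18].

> For every prime $p$ and every $\eta>0$, the following problem is NP-hard. Given a system of equations $c_1X_1+c_2X_2+c_3X_3=\beta$ over $\mathbb Z_p$, each with three distinct variables and non-zero coefficients, distinguish the case where some assignment satisfies a fraction at least $1-\eta$ of the equations from the case where every assignment satisfies a fraction at most $1/p+\eta$.

### 7.1. Parameters

Let $B=A\setminus\{a,b\}$. Choose $u_1,\dots,u_d$ with pairwise incomparable residuals. For all $i\neq j$, choose $v_{ij}\in D_{u_i}\setminus D_{u_j}$. By neutrality, all these sequences can be taken in $B^*$. Let $V$ be the set of the $v_{ij}$, and put $I(v)=\{i\mid u_iv\in D\}$ for $v\in V$. Then

$$i\in I(v_{ij}),\qquad j\notin I(v_{ij}),\tag{2}$$

and, for all $x\in\{a,b\}^*$ and $v\in V$,

$$u_ibxv\in D\iff i\in I(v).\tag{3}$$

Let $C$ be the number of prefixes of the $u_i$ plus the number of sets of suffixes of elements of $V$. Choose a positive integer $P$, and then a prime $p$, such that

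$$r(P+d+13)<dP-1,\qquad p>\max\{C,\ 32d^{11}P^7\}.\tag{4}$$

Put $\eta=1/p$ and $K=p^{d-1}$. Let $G$ be the group of the $K$ vectors in $\mathbb Z_p^d$ whose coordinates sum to zero. All these objects are constants of the reduction.

Now take a system of $E$ equations. Let $\deg X\geqslant1$ be the number of equations that contain the variable $X$, so that $\sum_X\deg X=3E$. Put

$$\Lambda=\left\lceil\sqrt{dPK^2E}\,\right\rceil,\qquad f=\lceil\log_2((P+3K)E)\rceil.$$

For an equation $e:\ c_1X_1+c_2X_2+c_3X_3=\beta$ and vectors $z^1,z^2,z^3\in\mathbb Z_p^d$, consider the $d$ conditions

$$c_1z^1_\ell+c_2z^2_\ell+c_3z^3_\ell=\begin{cases}\beta&\text{if }\ell=1,\\0&\text{if }2\leqslant\ell\leqslant d.\end{cases}\tag{5}$$

**Definition 7.1.** An *$i$-pattern* of $e$ is a choice of all coordinates of $z^1,z^2,z^3$ other than the $i$th that satisfies (5) for every $\ell\neq i$. Given an assignment $\sigma$, its *$\sigma$-completion* is obtained by choosing the $i$th coordinates so that the coordinates of $z^k$ sum to $\sigma(X_k)$, for $k=1,2,3$.

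Each condition has $p^2$ solutions, so an equation has exactly $K^2$ $i$-patterns.

### 7.2. Definition of the automata

For each assignment $\sigma$ we define a DFA $M_\sigma$. We begin with a graph in which every node has an ordered list of children and an *output*, which is a subset of $V$. Outputs are empty unless stated otherwise.

- **Cycle nodes** are the pairs $(\theta,\mu)$ with $\theta\in\{0,1\}$ and $\mu\in\mathbb Z_{\Lambda+\theta}$. The only child is $(\theta,\mu+1)$. The output is $V$ if $\mu=0$.

- **Label nodes** are the non-empty binary strings of length at most $f$. The string $\theta\gamma$, with first bit $\theta$, has first child $(\theta,0)$ and, if $\gamma$ is non-empty, second child $\gamma$. We reserve distinct strings of length $f$, denoted $\lambda(e,\rho)$ for each equation $e$ and $0\leqslant\rho<P$, and $\lambda(X,\rho)$ for each variable $X$ and $0\leqslant\rho<K\deg X$. This takes $(P+3K)E\leqslant2^f$ strings.

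- **Variable nodes** are the pairs $(X,z)$, where the coordinates of $z\in\mathbb Z_p^d$ sum to $\sigma(X)$. The children are the labels $\lambda(X,\rho)$ in order of $\rho$, followed by the nodes $(X,z+t)$, $t\in G$, in a fixed order of $G$. The output is
$$\{v\in V\mid z_\ell=0\text{ for all }\ell\notin I(v)\}.$$

- **Equation nodes** are the tuples $(e,z^1,z^2,z^3)$, where $(z^1,z^2,z^3)$ is the $\sigma$-completion of an $i$-pattern of $e$ for some $i$. Equal tuples arising from different $i$ are the same node. The children are the labels $\lambda(e,\rho)$ in order of $\rho$, followed by $(X_1,z^1)$, $(X_2,z^2)$, $(X_3,z^3)$.

- **Roots** are numbered $1,\dots,d$. The children of root $i$ are the $K^2E$ equation nodes obtained from the $i$-patterns of all equations. The patterns are listed in an order that does not depend on $\sigma$.

A node $\nu$ with children $\nu_0,\dots,\nu_{g-1}$ gives $g$ states $[\nu,0],\dots,[\nu,g-1]$. From $[\nu,\rho]$, the symbol $b$ leads to $[\nu_\rho,0]$. The symbol $a$ leads to $[\nu,\rho+1]$, or to a rejecting sink if $\rho=g-1$. The state $[\nu,0]$ has the output of $\nu$, and all other states have empty output. To *reach the node* $\nu$ means to reach $[\nu,0]$.

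For $x\in\{a,b\}^*$, let $st_i(x)$ be the state reached by $x$ from root $i$. The DFA $M_\sigma$ is to accept exactly the sequences

$$u_ibxv,\qquad 1\leqslant i\leqslant d,\quad x\in\{a,b\}^*,\quad v\text{ in the output of }st_i(x).$$

At most $C$ further states suffice for this. A prefix tree reads $u_i$ and passes to root $i$ on $b$. While $v$ is read, the state is the set of suffixes that would still be accepted, with the empty set as the sink.

**Definition 7.2.** The *$i$-view* of a state $[\nu,\rho]$ is obtained by erasing the $i$th coordinate of every vector in $\nu$. A state without vectors is its own $i$-view.

**Lemma 7.1.** *The language $L_{M_\sigma}\cap D$ does not depend on $\sigma$.*

**Proof.** Along a path from root $i$, the $i$-view of the next state is determined by the current $i$-view and the input symbol, independently of $\sigma$. Hence the $i$-view of $st_i(x)$ does not depend on $\sigma$. If $v\in V$ and $u_ibxv\in D$, then $i\in I(v)$ by (3). In that case, whether $v$ belongs to the output of a state depends only on the $i$-view of the state. □

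Let $M_0$ be the automaton of the zero assignment, and let $U=L_{M_0}\cap D$. The automaton $M_0$ can be constructed in polynomial time. By Lemma 7.1, every $M_\sigma$ is a DFCA of $U$ w.r.t. $D$.

### 7.3. From an assignment to a small automaton

**Lemma 7.2.** *If $\sigma$ violates at most $E/p$ equations, then $M_\sigma$ has at most $(P+d+13)K^2E$ states.*

**Proof.** Suppose $\sigma$ satisfies $e$, and consider the completion of an $i$-pattern of $e$. The left sides of the $d$ conditions (5) sum to $\sum_kc_k\sigma(X_k)=\beta$, and so do the right sides. As the conditions for $\ell\neq i$ hold, so does the condition for $i$. The completion is therefore also the completion of a 1-pattern. Thus a satisfied equation has only $K^2$ nodes. A violated equation has at most $dK^2$ nodes.

Using (4) and $K\geqslant p$, we obtain the following bounds.

| Part of $M_\sigma$ | Number of states |
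|---|---|
| Roots | $dK^2E$ |
| Equation nodes | at most $(P+3)(1+d/p)K^2E\leqslant(P+4)K^2E$ |
| Variable nodes | $\sum_XK(K\deg X+K)\leqslant6K^2E$ |
| Label nodes | at most $2^{f+2}\leqslant8(P+3K)E\leqslant K^2E$ |
| Cycle nodes | $2\Lambda+1\leqslant K^2E$ |
| Remaining states | at most $C\leqslant K^2E$ |

Their sum is the stated bound. □

### 7.4. A sample of polynomial size

From now on, $st_i$ refers to $M_0$. A *stem state* is a state $[\nu,\rho]$ of a variable or equation node whose child $\nu_\rho$ is a label. We call this child the label of the state. It determines $\rho$ and the variable or equation concerned.

If the labels of two stem states differ in position $g+1$, then

$$b(ab)^gb\ \text{ leads one of the states to the cycle node }(0,0)\text{ and the other to }(1,0).\tag{6}$$

We say that $x,x'\in\{a,b\}^*$ are *$i$-separated* if $u_ibx$ and $u_ibx'$ are separated by a sequence $yv$ with $y\in\{a,b\}^*$, $v\in V$ and $i\in I(v)$.

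**Lemma 7.3.** *The sequences $x$ and $x'$ are $i$-separated in each of the following cases:*

1. *$st_i(x)$ and $st_i(x')$ are different states of the same cycle;*
2. *$st_i(x)$ and $st_i(x')$ are stem states with different $i$-views.*

**Proof.** By (2), some $v\in V$ has $i\in I(v)$. It is therefore enough to lead the two states, by a common sequence, to outputs $V$ and $\emptyset$. In case 1, a power of $b$ does this. In case 2, if the labels differ, the sequence in (6) followed by $b^\Lambda$ does it.

Suppose the labels agree. Then corresponding vectors of the two states differ in some coordinate $j\neq i$. For equation nodes, a common sequence in $a^*b$ leads to the variable nodes that carry these vectors. We may thus assume that the states are $[(X,z),\rho]$ and $[(X,z'),\rho]$, with $z_j\neq z'_j$.

Let $t\in G$ satisfy $t_\ell=-z_\ell$ for all $\ell\neq i$. A common sequence in $a^*b$ leads to the nodes $(X,z+t)$ and $(X,z'+t)$. By (2), $v_{ij}$ belongs to the output of the first and not to that of the second. □

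Let $Y$ consist of all sequences of the forms

$$a^{n_1}ba^{n_2},\qquad a^{n_1}ba^{n_2}b(ab)^{n_3}b^{n_4},\qquad a^{n_1}ba^{n_2}ba^{n_3}ba^{n_4},$$

with exponents between $0$ and $\Lambda(\Lambda+1)$. This bound exceeds $f$ and the number of children of any node.

For every $i$ and every $i$-separated pair $x,x'\in Y$, find a separating sequence $yv$ with $y$ as short as possible, by searching the pairs of states of $M_0$. Place $u_ibxyv$ and $u_ibx'yv$ in a set $\Gamma$. Then $\Gamma\subseteq D$ by (3), and $\Gamma$ is constructed in polynomial time.

### 7.5. From a small automaton to an assignment

**Lemma 7.4.** *Suppose a DFA $M'$ agrees with $M_0$ on $\Gamma$ and has at most $(dP-1)K^2E$ states. Then some assignment satisfies more than $2E/p$ equations.*

**Proof.** Let $q_i(x)$ be the state of $M'$ reached by $u_ibx$. By the construction of $\Gamma$,

$$q_i(x)\neq q_i(x')\quad\text{whenever }x,x'\in Y\text{ are as in Lemma 7.3.}\tag{7}$$

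*Step 1: two parts overlap.* Let $Y_0=\{a^gba^\rho\mid 0\leqslant g<K^2E,\ 0\leqslant\rho<P\}$. From root $i$, these $PK^2E$ sequences lead to stem states of equation nodes, with pairwise different $i$-views. By (7), each $q_i$ is injective on $Y_0$.

For $i<j$, an *$(i,j)$-collision* is a pair $(x,x')\in Y_0\times Y_0$ with $q_i(x)=q_j(x')$. The $dPK^2E$ pairs $(i,x)$ are mapped to at most $(dP-1)K^2E$ states, so there are at least $K^2E$ collisions in all. Fix $i<j$ with at least $K^2E/d^2$ collisions. Only these collisions are considered below.

*Step 2: collisions respect labels.* Let $(x,x')$ be a collision, and suppose that $st_i(x)$ and $st_j(x')$ have different labels. Take the sequence $y$ given by (6), and consider the states

$$q_i(xyb^\mu)=q_j(x'yb^\mu),\qquad0\leqslant\mu<\Lambda(\Lambda+1).$$

All the sequences involved lie in $Y$. In $M_0$, one side runs around the cycle of length $\Lambda$ and the other around the cycle of length $\Lambda+1$. Two different values of $\mu$ differ modulo at least one of these lengths. Applying (7) to that side shows that the corresponding states of $M'$ differ. Hence $M'$ has at least $\Lambda(\Lambda+1)>dPK^2E$ states, a contradiction.

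Each collision therefore has the form

$$st_i(x)=[(e,z^1,z^2,z^3),\rho],\qquad st_j(x')=[(e,\bar z^1,\bar z^2,\bar z^3),\rho],$$

with the same $e$ and $\rho$. Since $x$ determines $x'$, an equation accounts for at most $PK^2$ collisions. Thus at least $E/(d^2P)$ equations have a collision. Call these equations *marked*, and choose one collision for each.

*Step 3: a collision suggests values for its variables.* Define

$$\varphi(z,\bar z)=\bar z_i+\sum_{\ell\neq i}z_\ell.$$

Start with an empty set $L(X)\subseteq\mathbb Z_p$ for every variable $X$. For each marked equation and $k=1,2,3$, put $\varphi(z^k,\bar z^k)$ in $L(X_k)$.

The vectors $z^k$ satisfy (5) for all $\ell\neq i$. The vectors $\bar z^k$ satisfy it for $\ell=i$, because $i\neq j$. Adding these $d$ conditions gives

$$\sum_{k=1}^3c_k\,\varphi(z^k,\bar z^k)=\beta.$$

So every marked equation is satisfied by some choice of values from its three sets.

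*Step 4: the sets are small on average.* For each $X$ and $\xi\in L(X)$, fix a chosen collision $(x,x')$ and a position $k$ that contributed $\xi$ to $L(X)$. Write $z=z^k$ and $\bar z=\bar z^k$.

Let $t\in G$ and $0\leqslant\tau<K\deg X$. Extend $x$ and $x'$ by the common sequence that moves to the $k$th variable node, then to its child indexed by $t$, and then reads $a^\tau$. The extended sequences belong to $Y$. From roots $i$ and $j$, respectively, they lead to the stem states

$$[(X,z+t),\tau]\qquad\text{and}\qquad[(X,\bar z+t),\tau].$$

Under $q_i$ and $q_j$, respectively, they give a single state of $M'$, which we denote by $q(X,\xi,t,\tau)$.

We claim that this state determines the quadruple $(X,\xi,t,\tau)$. By (7), applied to $i$ and to $j$, it determines the $i$-view of the first stem state and the $j$-view of the second. These views give $X$, $\tau$ and $\varphi(z+t,\bar z+t)$. The last value equals $\xi$, because the coordinates of $t$ sum to zero. Now $X$ and $\xi$ determine $z$. The $i$-view then gives $t_\ell$ for all $\ell\neq i$, and hence $t$. This proves the claim.

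It follows that $M'$ has at least $K^2\sum_X\deg X\cdot card(L(X))$ states. Therefore

$$\sum_X\deg X\cdot card(L(X))\leqslant dPE.\tag{8}$$

*Step 5: choosing the assignment.* The left side of (8) is the sum, over all equations, of the sizes of their three sets. So at most $E/(2d^2P)$ equations have a set with more than $2d^3P^2$ elements. At least $E/(2d^2P)$ marked equations remain.

Give each variable $X$, independently, a uniformly random value from $L(X)$, or the value 0 if $L(X)$ is empty. By Step 3, each remaining marked equation is satisfied with probability at least $(2d^3P^2)^{-3}$. Some assignment therefore satisfies at least $E/(16d^{11}P^7)$ equations. By (4), this exceeds $2E/p$. □

### 7.6. The threshold

**Theorem 7.1.** *Let $D$ be any domain with two neutral symbols, and let $1\leqslant r<width(D)$. Given a DFA $M$, a finite set $\Gamma\subseteq D$ and an integer $N$, it is NP-hard to distinguish between the following cases:*

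- *(yes) $L_M\cap D$ has a DFCA w.r.t. $D$ with at most $N$ states;*
- *(no) every DFA that agrees with $M$ on $\Gamma$ has more than $rN$ states.*

*In particular, it is NP-hard to approximate the size of a minimal DFCA of $L_M\cap D$ w.r.t. $D$ within a factor $r$.*

**Proof.** Choose an integer $d$ with $r<d\leqslant width(D)$. Map a system of equations to $M_0$, $\Gamma$ and $N=(P+d+13)K^2E$. If a fraction $1-1/p$ of the equations can be satisfied, Lemmas 7.1 and 7.2 give the first case. If no assignment satisfies a fraction greater than $2/p$, Lemma 7.4 and (4) give the second. Håstad's theorem with $\eta=1/p$ completes the proof. □

The reduction uses only the finitely many sequences $u_i$ and $v_{ij}$ and the sets $I(v)$, so it requires no effectiveness of $D$. To transfer the bound to learners, we must be able to answer their membership queries.

**Theorem 7.2.** *Let $D$ be a domain that has two neutral symbols and is decidable in polynomial time, and let $r\geqslant1$.*

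1. *If $\mathrm{RP}\neq\mathrm{NP}$, then $D$ has a polynomial PAC learner of ratio $r$ if and only if $r\geqslant width(D)$.*
2. *If $\mathrm P\neq\mathrm{NP}$, then $D$ has a polynomial exact learner of ratio 1 if and only if $D$ is a Ferrers domain.*
3. *If $\mathrm P\neq\mathrm{NP}$ and $D$ is regular, then $D$ has a polynomial exact learner of ratio $r$ if and only if $r\geqslant width(D)$. The same condition characterizes when a DFCA of $L_M\cap D$ with at most $rn$ states can be computed from a DFA $M$ in polynomial time.*

**Proof.** The learners are provided by Theorems 5.1 and 6.1. For the last assertion, run the exact learner and answer its queries from $M$ and a DFA for $D$, using shortest counterexamples. These have polynomial length, since all submitted automata have at most $width(D)\cdot n$ states.

Conversely, let $r<width(D)$, and let $(M,\Gamma,N)$ be an instance from Theorem 7.1. That theorem excludes the minimization algorithm directly. For the learners, take $U=L_M\cap D$. Membership queries can be answered in polynomial time, and $n$ is at most the size of $M$.

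Given a PAC learner, run it on the uniform distribution on $\Gamma$, with $\alpha=1/(2\,card(\Gamma))$ and $\delta=1/3$. Accept if its output agrees with $M$ on $\Gamma$ and has at most $rN$ states. A yes-instance is accepted with probability at least $2/3$, and a no-instance is never accepted. Hence $\mathrm{NP}\subseteq\mathrm{RP}$.

Given an exact learner, answer its language queries with counterexamples from $\Gamma$, and stop as soon as it submits an automaton that agrees with $M$ on $\Gamma$. All answers up to this point are legitimate and have polynomial length, so the point is reached in polynomial time. The submitted automaton has at most $rn$ states. It therefore has at most $rN$ states exactly in the yes case, and $\mathrm P=\mathrm{NP}$. □

## 8. Conclusions

Minimal cover automata for a length bound can be learned efficiently because the residuals of the domain form a chain. Finiteness, regularity and prior knowledge of the domain are all unnecessary. On domains with two neutral symbols, and under the assumptions of Theorem 7.2, the width is exactly the factor that an efficient PAC learner must lose. The optimal factor is thus always an integer or infinite. For a regular domain it can be computed in polynomial time from a DFA, as the size of a largest antichain in a finite partial order.

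Two questions remain open. The first is whether every domain of finite width $d$ has a polynomial *exact* learner of ratio $d$. We have proved this for $d=1$ and for domains with polynomially bounded $N_m$. The second is the classification of domains with fewer than two neutral symbols. The upper bounds hold for them unchanged, but some hypothesis is needed for the lower bound, since a fixed finite domain is trivial to handle whatever its width.
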